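# The Complexity of Approximating a Nonlinear Program: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellare and Rogaway used probabilistically checkable proofs (PCPs) to show that the maximum of a polynomial over a polytope is hard to approximate. We derive their three theorems by short deterministic reductions from 3SAT, with no use of PCPs or multi-prover proofs.

Error is measured as a fraction of the range of the objective, and $n$ is the number of variables. For polynomials of unbounded degree, we show that error $1-2^{-n^{1/4}}$ cannot be guaranteed in polynomial time unless P = NP. For quadratics, no constant error below 1 can be guaranteed in polynomial time unless P = NP. Nor can error $1-2^{-\log^\delta n}$, for any fixed $0<\delta<1$, unless NP is contained in quasi-polynomial time.

**Key words:** approximation, polynomial programming, quadratic programming, low-degree extension.

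## 1 Introduction

When a nonlinear program is too hard to solve exactly, it is natural to settle for an estimate of its optimum. Bellare and Rogaway [7] showed that, under standard complexity assumptions, even a crude estimate is out of reach. Their reductions are short, but they start from deep theorems on the checking of proofs.

Are those theorems needed? A proof checker must cope with a prover who violates a few of its constraints, and most of the work in building one goes into that. A program over a polytope enforces all of its linear constraints exactly. The only way left to cheat is to give some variable a fractional value, and we need only make a single fractional value expensive. We do this first for polynomial programming, and then for quadratic programming.

### 1.1 The Complexity of Polynomial Programming

In POLYNOMIAL PROGRAMMING we maximize a polynomial $f$ over $\{x\in[0,1]^n : Ax\le b\}$. Write $f^*$ and $f_*$ for the largest and smallest values of $f$ on this region. A $\mu$-approximation estimates $f^*$ to within $\mu(n)(f^*-f_*)$, so the task gets easier as $\mu$ approaches 1. As in [7], all results hold for instances with integer data written in unary.

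**Theorem 1.1** *Let $\mu(n)=1-2^{-n^{1/4}}$. Unless* P = NP, POLYNOMIAL PROGRAMMING *has no polynomial time $\mu$-approximation.*

Theorem 1.1 of [7] asserts this for $\mu(n)=1-n^{-\delta}$ and some $\delta>0$. Since $1-n^{-1/4}\le 1-2^{-n^{1/4}}$, that statement follows with $\delta=1/4$.

### 1.2 The Complexity of Quadratic Programming

QUADRATIC PROGRAMMING asks the same question for a quadratic form $f$. *Quasi-polynomial* means $2^{\log^{O(1)}n}$, and logarithms are to base 2.

**Theorem 1.2** *Fix $\delta\in(0,1)$ and let $\mu(n)=1-2^{-\log^\delta n}$. Unless* NP *is contained in quasi-polynomial time,* QUADRATIC PROGRAMMING *has no polynomial time $\mu$-approximation.*

Under the weaker assumption P ≠ NP we get every constant.

**Theorem 1.3** *Fix $\mu\in(0,1)$. Unless* P = NP, QUADRATIC PROGRAMMING *has no polynomial time $\mu$-approximation.*

Theorems 1.2 and 1.3 of [7] give these conclusions for some $\delta>0$ and some $\mu>0$ respectively, with a remark that any $\mu<1/3$ is attainable.

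### 1.3 Background, Techniques and Related Work

Bellare and Rogaway obtain their first theorem from the inapproximability of independent set [12, 3, 2], and the other two from two-prover proofs [16, 14, 2]. Feige and Lovász [14] found the same connection between two-prover proofs and quadratic programs independently.

The full parameter ranges in Theorems 1.2 and 1.3 are not new. They follow by feeding the later repetition theorems of Raz [19] and of Feige and Kilian [13] into the reduction of [7]. The PCP theorem has also been given simpler proofs, by Dinur [11] and recently by Amireddy, Behera, Srinivasan, Sudan and Willumsgaard [1]. These remain substantial arguments, and error reduction must still be applied after them. Our contribution is to remove both the PCP theorem and the error reduction for proof systems.

The closest work in method is that of Bhattiprolu, Guruswami, Lee and Ren [9]. They show, without PCPs, that sparse vectors in codes and real subspaces are hard to find. A code creates a constant gap and a product enlarges it, and Section 4 follows the same plan.

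Closer in subject, Bhattiprolu [8] proves hardness within $2^{\log^{1-\varepsilon}n}$ for the $\ell_1\to\ell_2$ distortion of a subspace, and hence for maximizing a quadratic form over the $\ell_1$ ball. His reduction is randomized, and uses a multiscale Gaussian test of closeness to the hypercube. It assumes that NP is not in randomized quasi-polynomial time.

Our tools are all borrowed.

- Section 3 uses interpolation to write a polynomial as a short sum of products of affine forms. This device is due to Ben-Or (see [18]).
- Rewarding integrality by a sum of squares is standard in exact hardness proofs for norm maximization [17].
- Low-degree extensions and axis-parallel lines come from [5, 4], although we need no low-degree test.
- Local distributions with matching marginals come from Sherali and Adams [20]. That such constraints can force one fractional coordinate to spread over a code is a theme of linear programming decoding [15].
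- The product in Section 4 is a form of sequential repetition, written with the usual scaling of a polytope by a variable [6].

We prove the three theorems of [7] in full, but not the extra structure of the instances built there. Those programs live on a cube or on a product of simplices, whereas ours make essential use of general linear constraints.

## 2 Preliminaries

We use the problem formats of [7]. In both problems the feasible region is $\{x\in[0,1]^n: Ax\le b\}$, and all data are integers in unary. An equation is written as two inequalities. The objectives are as follows.

- POLYNOMIAL PROGRAMMING: $f(x)=\sum_k c_k\prod_{i\in A_k}x_i$, given by listing the coefficients $c_k$ and the sets $A_k\subseteq\{1,\dots,n\}$.
- QUADRATIC PROGRAMMING: $f(x)=\sum_{i\le j}c_{ij}x_ix_j$.

**Definition 2.1** *Let $\mu:\mathbb N\to[0,1]$. An algorithm is a $\mu$-approximation if, for every instance with $n$ variables and a nonempty feasible region, it outputs a rational $\tilde f$, in binary, such that $|\tilde f-f^*|\le\mu(n)(f^*-f_*)$.*

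Such an algorithm detects any sufficiently large multiplicative gap.

**Lemma 2.2** *Let $f$ be nonnegative on a nonempty feasible region, and let $M,s>0$ satisfy $2s<1-\mu(n)$. The output of a $\mu$-approximation obeys $\tilde f>2sM$ if $f^*=M$, and $\tilde f\le 2sM$ if $f^*\le sM$.*

**Proof:** Since $f_*\ge0$, we have $(1-\mu(n))f^*\le\tilde f\le 2f^*$. ∎

The only hardness result we use is that 3SAT is NP-complete [10]. Let $\varphi$ be a formula of length $L\ge2$ in $N\le L$ variables, with exactly three literals in each clause (repetitions allowed). For $x\in[0,1]^N$, give the $i$-th variable the value $x_i$ and its negation the value $1-x_i$. Let $P_\varphi$ be the set of $x\in[0,1]^N$ for which the three values in every clause sum to at least 1. This polytope contains $(\frac12,\dots,\frac12)$ and every satisfying assignment.

**Lemma 2.3** *If $\varphi$ is unsatisfiable, then every $x\in P_\varphi$ has a coordinate in $[\frac13,\frac23]$.*

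**Proof:** Suppose $x\in P_\varphi$ has none. Each clause has a literal of value at least $\frac13$, and that value must then exceed $\frac23$. Rounding each coordinate to the nearest integer therefore satisfies $\varphi$. ∎

## 3 The Complexity of Polynomial Programming

This section proves Theorem 1.1. Consider
$$\Phi(x)=\prod_{i=1}^N(2x_i-1)^{2N}.$$
On $P_\varphi$ we have $0\le\Phi\le1$. A satisfying assignment gives $\Phi=1$. If there is none, Lemma 2.3 gives $\Phi\le 9^{-N}$ throughout $P_\varphi$. So the gap is already present, but $\Phi$ has exponentially many monomials. We rewrite it with few monomials by adding variables.

Put $d=2N^2$ and $D=d+1$. Write $\Phi=\lambda_1\cdots\lambda_d$, where each $\lambda_i$ is one of the forms $2x_1-1,\dots,2x_N-1$. Taking a finite difference lowers the degree of a polynomial, so every univariate polynomial $g$ of degree $d$ satisfies $\sum_{j=0}^D(-1)^j\binom Dj g(j)=0$. Applying this to $g(t)=\prod_i(t+\lambda_i(x))$ gives
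$$\Phi(x)=\sum_{j=1}^D(-1)^{j+1}\binom Dj\prod_{i=1}^d\bigl(j+\lambda_i(x)\bigr).\tag{1}$$

Every factor $j+\lambda_i(x)$ lies in $[0,D+1]$, so after scaling it can be named by a variable in $[0,1]$. The same is true of the binomial coefficients. This suggests the following program, in variables $x_1,\dots,x_N$, $c_0,\dots,c_D$ and $y_{j,i}$, all in $[0,1]$.

$$\textit{maximize:}\quad f=\sum_{j=1}^D(-1)^{j+1}\,c_j\prod_{i=1}^d y_{j,i}$$

$$\textit{subject to:}\quad\begin{cases}x\in P_\varphi,\\ (D+1)\,y_{j,i}=j+\lambda_i(x)&\text{for }1\le j\le D,\ 1\le i\le d,\\ j\,c_j=(D-j+1)\,c_{j-1}&\text{for }1\le j\le D,\\ c_0+\dots+c_D=1.\end{cases}$$

The last two lines have the unique solution $c_j=2^{-D}\binom Dj$. Hence each $x\in P_\varphi$ extends to exactly one feasible point. By (1), at that point
$$f=M\,\Phi(x),\qquad\text{where } M=2^{-D}(D+1)^{-d}.$$
The region is therefore nonempty and $f\ge0$ on it. Moreover $f^*=M$ if $\varphi$ is satisfiable, and $f^*\le9^{-N}M$ otherwise.

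The objective has $D$ multilinear monomials, and no integer in the instance exceeds $D+1$ in absolute value. So the instance can be written in unary in polynomial time. Its number of variables is $n=N+(D+1)+Dd\le16N^4$, whence
$$1-\mu(n)=2^{-n^{1/4}}\ge4^{-N}>2\cdot9^{-N}.$$
By Lemma 2.2, comparing the output of a $\mu$-approximation with $2\cdot 9^{-N}M$ decides whether $\varphi$ is satisfiable. This threshold is a rational with $O(N^2\log(N+1))$ bits, so the comparison takes polynomial time. The theorem follows. ∎

## 4 The Complexity of Quadratic Programming

This section proves Theorems 1.2 and 1.3. Call a quadratic program $\Pi$ a *square program* if its feasible region is nonempty and its objective is $\sum_{i\in I}y_i^2$, for some set $I$ of its variables. Write $\mathrm{val}(\Pi)$ for its maximum. We first produce a constant gap, and then take powers of it.

**Lemma 4.1** *Given $\varphi$, one can construct in polynomial time a square program $\Pi$, with data of absolute value at most 3, and a positive integer $M$, with the following property. If $\varphi$ is satisfiable then $\mathrm{val}(\Pi)=M$, and otherwise $\mathrm{val}(\Pi)\le\frac23M$.*

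**Proof:** Let $m\ge3$ be least such that $m^m\ge N$. Either $m=3$ or $m^m\le(m-1)^{4(m-1)}<N^4$. So, at polynomial cost, we may add unused variables until $N=m^m$. By Bertrand's postulate there is a prime $q$ with $4m^2\le q\le8m^2$. Then $q\le m^4$, so $M=q^m$ is at most $N^4$.

Let $\mathbb F$ be the field of integers modulo $q$, and let $H=\{1,\dots,m\}\subseteq\mathbb F$. Index the variables of $\varphi$ by the points of $H^m$. A *line* is a subset of $\mathbb F^m$ obtained by fixing all coordinates but one. For a line $\ell$, let $C_\ell$ consist of the $q^m$ functions $\ell\to\mathbb F$ given by polynomials of degree less than $m$ in the free coordinate. Distinct members of $C_\ell$ agree at fewer than $m$ points.

The program has a variable $p_z(a)$ for each $z\in\mathbb F^m$ and $a\in\mathbb F$, and a variable $p_\ell(g)$ for each line $\ell$ and $g\in C_\ell$. All lie in $[0,1]$.

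$$\textit{maximize:}\quad f=\sum_{z\in\mathbb F^m}\ \sum_{a\in\mathbb F}p_z(a)^2$$

$$\textit{subject to:}\quad\begin{cases}\sum_{g\in C_\ell}p_\ell(g)=1&\text{for each line }\ell,\\[2pt] p_z(a)=\sum_{g\in C_\ell:\ g(z)=a}p_\ell(g)&\text{for each line }\ell,\ z\in\ell,\ a\in\mathbb F,\\[2pt] \bigl(p_z(1)\bigr)_{z\in H^m}\in P_\varphi.\end{cases}$$

There are $mq^{m-1}\le M$ lines, so the program has polynomial size. The first two families of constraints say that $p_\ell$ is a probability distribution, and that $p_z$ is the distribution of $g(z)$ when $g$ is drawn from $p_\ell$. In particular $f\le M$.

*Feasibility and the satisfiable case.* Let $G:\mathbb F^m\to\mathbb F$ be a polynomial of degree less than $m$ in each variable. Let each $p_z$ be the point mass at $G(z)$, and each $p_\ell$ the point mass at $G|_\ell$. This satisfies the first two families of constraints and gives $f=M$.

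If $\varphi$ has a satisfying assignment $H^m\to\{0,1\}$, Lagrange interpolation extends it to such a $G$. The last constraint then holds too, so $\mathrm{val}(\Pi)=M$. For arbitrary $\varphi$, average the two points given by $G\equiv0$ and $G\equiv1$. The average has $p_z(1)=\frac12$ for all $z$, so it is feasible.

*The unsatisfiable case.* Fix a feasible point. Let $\Delta(z)=1-\sum_a p_z(a)^2$, the probability that two independent samples from $p_z$ differ. We claim that for every line $\ell$ and every $z\in\ell$,
$$\frac1q\sum_{w\in\ell}\Delta(w)\ \ge\ \Bigl(1-\frac mq\Bigr)\Delta(z).\tag{2}$$
To see this, draw $g$ and $g'$ independently from $p_\ell$. The sum $\sum_{w\in\ell}\Delta(w)$ is the expected number of points of $\ell$ at which they differ. With probability $\Delta(z)$ they differ at $z$, and in that event they differ at more than $q-m$ points. This proves (2).

By Lemma 2.3, some $z_0\in H^m$ has $t=p_{z_0}(1)\in[\frac13,\frac23]$. Two samples differ whenever exactly one of them equals 1, so $\Delta(z_0)\ge2t(1-t)\ge\frac49$.

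For $i=1,\dots,m$, obtain $z_i$ from $z_{i-1}$ by replacing the $i$-th coordinate with a fresh uniform element of $\mathbb F$. Given $z_{i-1}$, the point $z_i$ is uniform on a line through $z_{i-1}$. Applying (2) at each step gives
$$\mathbb E\,\Delta(z_m)\ \ge\ \Bigl(1-\frac mq\Bigr)^m\cdot\frac49\ \ge\ \Bigl(1-\frac{m^2}q\Bigr)\cdot\frac49\ \ge\ \frac13.$$
Since $z_m$ is uniform on $\mathbb F^m$, we conclude that $f=M\,(1-\mathbb E\,\Delta(z_m))\le\frac23M$. ∎

To enlarge the gap, we let each squared variable scale its own copy of a second program. Let $\Pi$ maximize $\sum_{i\in I}y_i^2$ over $Q$. Let $\Pi'$ maximize $\sum_{j\in J}u_j^2$ over $Q'=\{u\in[0,1]^{n'}:A'u\le b'\}$. The program $\Pi\circ\Pi'$ has the variables $y$, together with a vector $u^i\in[0,1]^{n'}$ for each $i\in I$.

$$\textit{maximize:}\quad\sum_{i\in I}\sum_{j\in J}(u^i_j)^2$$

$$\textit{subject to:}\quad\begin{cases}y\in Q,\\ A'u^i\le y_i\,b'&\text{for }i\in I,\\ u^i_j\le y_i&\text{for }i\in I,\ 1\le j\le n'.\end{cases}$$

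**Lemma 4.2** *If $\Pi$ and $\Pi'$ are square programs then so is $\Pi\circ\Pi'$, and $\mathrm{val}(\Pi\circ\Pi')=\mathrm{val}(\Pi)\,\mathrm{val}(\Pi')$.*

**Proof:** The constraints are linear, and those on $u^i$ say exactly that $u^i\in y_iQ'$. This includes the case $y_i=0$, where they force $u^i=0$. So every $y\in Q$ extends to a feasible point. For fixed $y$ the vectors $u^i$ can be chosen separately, and the best choice gives $\sum_{i\in I}y_i^2\,\mathrm{val}(\Pi')$. Now maximize over $y$. ∎

Take $\Pi$ and $M$ from Lemma 4.1, and set $\Pi^1=\Pi$ and $\Pi^k=\Pi\circ\Pi^{k-1}$. By Lemma 4.2,

1. if $\varphi$ is satisfiable then $\mathrm{val}(\Pi^k)=M^k$;
2. if $\varphi$ is unsatisfiable then $\mathrm{val}(\Pi^k)\le(\frac23)^kM^k$.

Define the size of a program as its number of variables plus its number of inequalities. The product of programs of sizes $\sigma$ and $\sigma'$ has size at most $\sigma+2\sigma\sigma'\le3\sigma\sigma'$. The data also stay bounded by 3 in absolute value. Hence $\Pi^k$ can be written down in time $L^{O(k)}$, and it has $n\le L^{Ck}$ variables for an absolute constant $C$.

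By Lemma 2.2, one call to a $\mu$-approximation on $\Pi^k$ decides whether $\varphi$ is satisfiable, provided that
$$2\,(2/3)^k<1-\mu(n).\tag{3}$$

For Theorem 1.3, $\mu$ is a constant less than 1, so (3) holds for a constant $k$. The whole procedure then runs in polynomial time, and P = NP. ∎

For Theorem 1.2, choose a positive integer $c$ with $\delta(c+1)<c$, and put $k=\lceil\log L\rceil^c$. Then $\log n\le Ck\log L\le Ck^{(c+1)/c}$, and so $\log^\delta n=o(k)$ as $L\to\infty$. Since $1-\mu(n)=2^{-\log^\delta n}$, condition (3) holds for all large $L$. The finitely many shorter formulas can be decided directly. The procedure takes time $L^{O(k)}=2^{O(\log^{c+1}L)}$, which places 3SAT, and with it all of NP, in quasi-polynomial time. ∎

Bellare and Rogaway conjectured that, for some $\delta>0$, even a $(1-n^{-\delta})$-approximation to QUADRATIC PROGRAMMING is NP-hard. Our argument does not reach this, because each constant factor gained in the gap costs a polynomial factor in size.

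## References

[1] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan and S. V. Willumsgaard, "A simple algebraic proof of the PCP theorem," arXiv:2608.17429 (2026).

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM* 45 (1998) 501–555.

[3] S. Arora and S. Safra, "Probabilistic checking of proofs: a new characterization of NP," *Journal of the ACM* 45 (1998) 70–122.

[4] L. Babai, L. Fortnow, L. Levin and M. Szegedy, "Checking computations in polylogarithmic time," *Proceedings of the 23rd ACM Symposium on Theory of Computing* (1991).

[5] L. Babai, L. Fortnow and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Computational Complexity* 1 (1991) 3–40.

[6] E. Balas, "Disjunctive programming," *Annals of Discrete Mathematics* 5 (1979) 3–51.

[7] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Mathematical Programming* 69 (1995) 429–441.

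[8] V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion," arXiv:2611.22531 (2026).

[9] V. Bhattiprolu, V. Guruswami, E. Lee and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[10] S. Cook, "The complexity of theorem-proving procedures," *Proceedings of the 3rd ACM Symposium on Theory of Computing* (1971) 151–158.

[11] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM* 54 (2007), Article 12.

[12] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *Journal of the ACM* 43 (1996) 268–292.

[13] U. Feige and J. Kilian, "Two-prover protocols: low error at affordable rates," *SIAM Journal on Computing* 30 (2000) 324–346.

[14] U. Feige and L. Lovász, "Two-prover one-round proof systems: their power and their problems," *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992) 733–744.

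[15] J. Feldman, T. Malkin, R. Servedio, C. Stein and M. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Transactions on Information Theory* 53 (2007) 82–89.

[16] D. Lapidot and A. Shamir, "Fully parallelized multi-prover protocols for NEXP-time," *Proceedings of the 32nd IEEE Symposium on Foundations of Computer Science* (1991) 13–18.

[17] O. Mangasarian and T.-H. Shiau, "A variable-complexity norm maximization problem," *SIAM Journal on Algebraic and Discrete Methods* 7 (1986) 455–461.

[18] N. Nisan and A. Wigderson, "Lower bounds on arithmetic circuits via partial derivatives," *Computational Complexity* 6 (1997) 217–234.

[19] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing* 27 (1998) 763–803.

[20] H. Sherali and W. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics* 3 (1990) 411–430.
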